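# Capacity of the constrained perceptron from a single generalization bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraints on the connections of a neuron determine how much it can store and how sparse it becomes. Baig and Stepanyants used the replica method to obtain one formula for the capacity, connection strength distribution, and sparsity of a perceptron under six kinds of constraints. We give a short proof of this formula for the $\ell_1$ norm constraint combined with any of the threshold, robustness, and *sign* constraints, with heterogeneous binary inputs and biased outputs. The proof applies one inequality to the pattern matrix and to its transpose. For the remaining two constraints, $\ell_0$ and *gap*, the formula cannot be proved as stated, because we show that it is false in general. In those cases we prove an upper bound.

## INTRODUCTION

The number of random associations that a neuron can store is a basic quantity in neuroscience and machine learning. Cover [2] found it for the unconstrained perceptron by counting, and Gardner [3] opened the way to constrained models with the replica method. Building on Bouten et al. [4], Baig and Stepanyants [1] treated a model that combines six constraints. Their main result, Eqs. (A28), (A33), and (A34) of [1], assumes replica symmetry and is not a rigorous theorem.

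Rigorous results exist for related models. Shcherbina and Tirozzi [5] proved Gardner's formula, and Stojnic [6] gave a much shorter proof for Gaussian inputs by combining Gordon's min-max comparison [7] with convex duality. Liang and Sur [8] used Gaussian comparison to solve the $\ell_1$ margin problem. We know of no proof for the model of [1]. The established route would require a min-max comparison, an analysis of the resulting auxiliary problem, and a separate universality theorem, such as that of [9], to pass to binary inputs.

Our main observation is that a single generalization bound does all of this work. The bound is proved by one interpolation, performed directly on the binary inputs. It holds for all weight vectors, so we never have to show that a solution is spread over many connections. We use neither Gordon's theorem, nor a universality theorem, nor any step of [1].

**The storage model and its constraints**

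The inputs $X_j^\mu\sim\mathrm{Bernoulli}(f_j)$ and outputs $y^\mu\sim\mathrm{Bernoulli}(f_{out})$ are independent, $0<f_{out}<1$, and $\sigma_\mu=2y^\mu-1$. We measure strengths in units of the average weight and use the scaling of [1]. Given $h,\kappa\ge0$, a vector $\mathbf J$ stores $m$ associations if

$$\sigma_\mu\Big(\sum_{j=1}^N J_jX_j^\mu-Nh\Big)>\kappa\sqrt N\quad(\mu=1,\dots,m),\qquad \sum_{j=1}^N|J_j|=N. \tag{1}$$

Any of the following may be required in addition:

- *sign*: $g_jJ_j\ge0$ for all $j$, where $g_j=\pm1$;
- $\ell_0$: exactly $\lfloor pN\rfloor$ strengths are non-zero;
- *gap*: for each $j$, either $J_j=0$ or $|J_j|\ge\Delta_j$.

Let $m_N$ be the largest $m$ for which a solution exists. The labels $\tau_j=(f_j,g_j,\Delta_j)$ lie in a compact subset of $(0,1)\times\{\pm1\}\times[0,\infty)$, and their empirical law converges to the law of $\tau=(f,g,\Delta)$. We put $v=\sqrt{f(1-f)}$. The letter $e$ denotes an allowed sign: $e=g$ under *sign* constraints and $e=\pm1$ otherwise.

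Let $[h_-,h_+]$ be the smallest interval that almost surely contains all allowed values of $ef$. We assume

$$h_-<h<h_+ . \tag{2}$$

If $h_-<h_+$, the equations of [1] have no solution without Eq. (2), since they express $h$ as an average of $ef$ with positive weights. The degenerate model in which all $g_jf_j$ equal $h$ is treated in the Appendix.

## The large *N* solution is a variational problem for one connection

Let $Z$ be a standard Gaussian, independent of $\tau$ and of a random output sign $\sigma$, and let $\|\cdot\|$ be the $L^2$ norm. A square-integrable random variable $J$, jointly distributed with $(\tau,Z)$, is called *admissible* if

- $\mathbb E|J|=1$ and $\mathbb E fJ=h$;
- it obeys the *sign* and *gap* constraints, when these are imposed;
- $\mathbb P(J\ne0)\le p$, when the $\ell_0$ constraint is imposed.

With the convention $\sup\emptyset=0$, define

$$\Psi(r)=\min_s\big\|(\kappa-\sigma s+rZ)_+\big\|,\qquad \sqrt{\alpha_*}=\sup_{J\text{ admissible}}\frac{\mathbb E[ZvJ]}{\Psi(\|vJ\|)} . \tag{3}$$

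To state the result of [1], put $\lambda=(\kappa-\sigma s+rZ)_+$, $q=\mathbb P(\lambda>0)$, and

$$J_*=\operatorname*{argmax}_J\Big\{ZvJ-\tfrac c2v^2J^2-\eta|J|-zfJ-\varphi\,1_{J\ne0}\Big\}, \tag{4}$$

where $J$ ranges over the real numbers allowed by the *sign* and *gap* constraints. The unknowns $r,c>0$, $\varphi\ge0$, and $s,\eta,z$ must satisfy

$$\begin{gathered}\mathbb E\sigma\lambda=0,\quad \mathbb P(J_*\ne0)=p,\quad \mathbb E|J_*|=1,\quad \mathbb EfJ_*=h,\\ \|vJ_*\|=r,\qquad \mathbb E[ZvJ_*]=c\,\mathbb E\lambda^2/q .\end{gathered} \tag{5}$$

Without the $\ell_0$ constraint, $\varphi=0$ and the second equation is dropped. When signs are free, the ranges of $Z$ in which a positive and a negative $J$ beat $J=0$ must not overlap, as is implicit in [1]. Without $\ell_0$ and *gap* constraints this means $\eta\ge0$.

Eqs. (5) are Eqs. (A28) of [1] in other variables (see Appendix). The claim of [1] is that the capacity is

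$$\alpha_{RS}=c^2\,\mathbb E\lambda^2/q^2, \tag{6}$$

that the strengths at capacity are distributed as $J_*$, and that the sparsity, the mass of this distribution at zero, is $S=\mathbb P(J_*=0)$.

**Theorem.** *The following statements hold almost surely.*

**(a)** *For every combination of constraints, $\limsup m_N/N\le\alpha_*$.*

**(b)** *In the absence of $\ell_0$ and gap constraints, Eqs. (5) have a solution, and for any solution*

$$\lim m_N/N=\alpha_*=\alpha_{RS}.$$

*Moreover, for every sequence of vectors storing $(\alpha_*-o(1))N$ associations, the empirical law of $(\tau_j,J_j)$ converges weakly to the law of $(\tau,J_*)$.*

**(c)** *With an $\ell_0$ or a gap constraint, Eq. (6) is not the capacity in general. Take free signs, $f_j=f_{out}=1/2$, and $h=\kappa=0$. Then every solution of Eqs. (5) obeys:*

| Constraint | $\alpha_{RS}$ | $\limsup m_N/N$ |
|---|---|---|
| $\ell_0$, $p=0.05$ | $>0.558$ | $\le0.53$ |
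| *gap*, $\Delta_j=200$ | $>0.078$ | $\le0.075$ |

*As $p\to0$ or $\Delta\to\infty$, Eq. (6) is too large by a factor of at least $4\ln2-o(1)$.*

Part (b) applies to all solutions near capacity, and so in particular to the typical ones considered in [1].

## One inequality bounds the capacity from both sides

Suppose that a vector with strength distribution $J$ stores $\alpha N$ associations. The generalization bound says that its root-mean-square violation of *fresh* associations is at most $\mathbb E[ZvJ]/\sqrt\alpha$, for the best coupling of $J$ with $Z$. Fresh associations are random, so this violation is also at least $\Psi(\|vJ\|)$. Hence $\alpha\le\alpha_*$.

Conversely, if no solution exists in the setting of part (b), a separating hyperplane certifies this. The certificate solves a system of inequalities for the transposed matrix, and the same bound excludes it when $\alpha<\alpha_*$. Finally, the strengths at capacity must maximize Eq. (3), and Eqs. (5) are the optimality conditions.

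Several ingredients are borrowed. For Gaussian data the generalization bound is due to Zhou et al. [10], who derived it from Gordon's theorem. Obtaining the second direction by duality is the idea of Stojnic [6]. Our interpolation follows Chatterjee's proof of the Sudakov–Fernique inequality [11], with the approximate integration by parts of Carmona and Hu [12]. Setting large coordinates aside follows Oymak and Tropp [13]. An optimal-coupling form of the capacity was found with replicas by Zhong et al. [14].

## DISCUSSION

We proved the formula of [1] for the $\ell_1$, threshold, robustness, and *sign* constraints, together with the existence of a solution to its equations. The only long-range input was a generalization bound with a sharp constant.

The $\ell_0$ and *gap* constraints are not convex, so infeasibility has no separating certificate, and part (c) shows that the obstacle is real. This is consistent with the replica instability reported for the $\ell_0$ model by Xu et al. [15]. We have not determined the true capacity in these two cases, nor whether the formula fails at every non-trivial constraint strength. The value $1.86$ given in [1] for $p=1/2$ is an upper bound by part (a). The conclusion of [1] that *gap* constraints are nearly as efficient as $\ell_0$ is neither proved nor refuted here.

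## APPENDIX

This Appendix contains the complete proof. The Euclidean norm is written $|\cdot|$, and $\Rightarrow$ denotes weak convergence of empirical laws.

**Standard form of the model**

Put

$$A_{\mu j}=\sigma_\mu\frac{X_j^\mu-f_j}{v_j},\qquad x_j=v_jJ_j,\qquad s=\frac1{\sqrt N}\Big(\sum_jf_jJ_j-Nh\Big).$$

The association inequalities become

$$(Ax)_\mu/\sqrt N>\kappa-\sigma_\mu s. \tag{A1}$$

We take $m=\lfloor\alpha N\rfloor$ with rational $\alpha>0$ and condition on the outputs, whose empirical law converges almost surely. The entries of $A$ are then independent and uniformly bounded, with mean 0 and variance 1.

**Preliminaries**

We use two standard estimates.

- McDiarmid's inequality [16]: if a function of $m$ independent variables changes by at most $d$ when one variable is altered, it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(md^2)}$.
- An $m\times n$ matrix with independent centered entries bounded by $C$ has operator norm $O(C(\sqrt m+\sqrt n))$ with probability at least $1-2e^{-n}$ [17, Theorem 4.4.5].

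The function $\Psi$ is convex, being a partial minimum of a jointly convex function. Its minimizing $s$ is unique and is characterized by $\mathbb E\sigma\lambda=0$. Differentiation and Gaussian integration by parts give

$$\Psi(r)\Psi'(r)=\mathbb E[Z\lambda]=rq>0. \tag{A2}$$

Define $\alpha_0$ by $\alpha_0^{-1/2}=\min_s\|(Z-\sigma s)_+\|$. Dropping $\kappa$, and using the triangle inequality, respectively give

$$\Psi(r)\ge r/\sqrt{\alpha_0},\qquad \Psi(r+t)\le\Psi(r)+t/\sqrt{\alpha_0}\quad(t\ge0). \tag{A3}$$

By the Cauchy–Schwarz inequality, $\alpha_*\le\alpha_0$. Equality holds for the $\ell_1$ constraint alone with $h=\kappa=0$, as $J\propto Z/v$ shows.

**The generalization bound**

In this section $A$ is any $m\times n$ matrix with independent entries of mean 0 and variance 1, bounded by $C$. Both dimensions grow in proportion to $N$, with $m/n\to\gamma\in(0,\infty)$. The matrix $\tilde A$ is an independent copy of $A$, and $\xi$ is an independent standard Gaussian vector in $\mathbb R^n$.

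**Lemma 1.** *Let $\psi_1,\dots,\psi_m\ge0$ be 1-Lipschitz functions with $\psi_\mu(0)\le C$, and let $\Phi(y)=(\sum_\mu\psi_\mu(y_\mu)^2)^{1/2}$. Let $K\subset\{|u|\le C\}$ be deterministic, and let $\varepsilon>0$. Except with probability exponentially small in $n$,*

$$\big(\mathbb E\,\Phi(\tilde Au)^2\big)^{1/2}\le\Phi(Au)+\mathbb E\sup_{u'\in K}\xi\cdot u'+\varepsilon\sqrt n\qquad\text{for all }u\in K. \tag{A4}$$

*Proof.* Fix a small $\delta>0$. The constants in terms $O(\delta\sqrt n)$ depend only on $C$ and $\gamma$. Other constants may also depend on $\delta$.

*Smoothing.* Cap each $\psi_\mu$ at $1/\delta$, mollify it at scale $\delta$, and add $\delta$. This raises $\Phi$ by at most $O(\delta\sqrt n)$. It lowers the left side of Eq. (A4) by at most $O(\delta\sqrt n)$, because $(\tilde Au)_\mu$ has a bounded fourth moment. We may therefore assume that $\Phi\ge\delta\sqrt m$ and that the $\psi_\mu$ are bounded together with three derivatives. Then

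$$|\nabla\Phi|\le1,\qquad \partial_\mu^k\Phi=O(n^{-1/2})\quad(k=1,2,3),$$

and any change of a single coordinate changes $\Phi$ by $O(n^{-1/2})$. Apply McDiarmid's inequality to the rows of $A$. The minimum of $\Phi(Au)$ over any fixed set then deviates from its mean by more than $t$ with probability at most $2e^{-c_0t^2}$, for some $c_0>0$. In particular, the left side of Eq. (A4) equals $\mathbb E\Phi(Au)+O(1)$.

*Rounding.* By the operator norm bound, moving the points of $K$ by $O(\delta)$ changes each term of Eq. (A4) by $O(\delta\sqrt n)$. Replace $K$ with a $\delta$-net of size $e^{O(n)}$. Write each point as $u=b+x$, where $b$ is the restriction of $u$ to

$$T=\{j:|u_j|>n^{-3/8}\},\qquad |T|\le C^2n^{3/4}.$$

Round $b$ to a $\delta$-net of the ball in $\mathbb R^T$, and shrink $x$ until $\rho=|x|$ is a multiple of $\delta$. The triples $(T,b,\rho)$ divide the points into $e^{o(n)}$ classes. By concentration with $t=\delta\sqrt n$ and a union bound, it suffices to prove, uniformly over the classes and their members $b+x_0$, that

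$$\mathbb E\min_x\Phi(A(b+x))\ge\mathbb E\Phi(A(b+x_0))-\mathbb E\max_x\xi\cdot x-o(\sqrt n). \tag{A5}$$

Here $b+x$ runs over the class, and we have used $\mathbb E\,\xi\cdot b=0$.

*Interpolation.* Let $\beta=\sqrt n\ln n$ and, for $0\le t\le1$,

$$H_t(x)=\Phi\big(Ab+\sqrt t\,Ax+\sqrt{1-t}\,\tilde Ax_0\big)-\sqrt{1-t}\,\xi\cdot x,\qquad \mathcal F_t=-\frac1\beta\ln\sum_xe^{-\beta H_t(x)}.$$

Then $\mathcal F_t=\min_xH_t(x)+o(\sqrt n)$. Since $b$ and $x_0$ have disjoint supports, $Ab+\tilde Ax_0$ has the same law as $A(b+x_0)$. Thus Eq. (A5) says that $\mathbb E\mathcal F_1\ge\mathbb E\mathcal F_0-o(\sqrt n)$.

For a bounded variable $a$ with mean 0 and variance 1, Taylor's formula gives

$$\frac d{dt}\mathbb E\chi(\sqrt t\,a)=\frac12\mathbb E\chi''(\sqrt t\,a)+O(\sup|\chi'''|).$$

For a standard Gaussian $a$ the same identity holds without the error term. We apply it to the entries of $\sqrt tA$ and $\sqrt{1-t}\tilde A$ in the columns outside $T$, and to the entries of $\sqrt{1-t}\,\xi$.

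The $k$th derivative of $H_t$ in one such matrix entry is $O(n^{-1/2-3k/8})$. The third derivative of $\mathcal F_t$ is therefore

$$O\big(n^{-9/8}(n^{-1/2}+\beta n^{-1}+\beta^2n^{-3/2})\big)=O(n^{-13/8}\ln^2n),$$

and the $O(n^2)$ error terms add up to $o(\sqrt n)$.

Let $\langle\cdot\rangle$ denote the average over independent $x,x'$ drawn with weights proportional to $e^{-\beta H_t}$, with a prime marking evaluation at $x'$. In any one variable,

$$\partial^2\mathcal F_t=\langle\partial^2H_t\rangle-\beta\big(\langle(\partial H_t)^2\rangle-\langle\partial H_t\rangle^2\big).$$

Summing over the three groups of entries gives, respectively,

$$\begin{aligned}
\Sigma_1&=\rho^2\langle\nabla^2\Phi-\beta|\nabla\Phi|^2\rangle+\beta\langle(x\cdot x')\,\nabla\Phi\cdot\nabla\Phi'\rangle,\\
\Sigma_2&=\rho^2\langle\nabla^2\Phi-\beta|\nabla\Phi|^2\rangle+\beta\rho^2\langle\nabla\Phi\cdot\nabla\Phi'\rangle,\\
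\Sigma_3&=-\beta\langle\rho^2-x\cdot x'\rangle,
\end{aligned}$$

where $\nabla^2$ is the Laplacian. Hence, up to $o(\sqrt n)$,

$$\frac d{dt}\mathbb E\mathcal F_t=\frac12\mathbb E(\Sigma_1-\Sigma_2-\Sigma_3)=\frac\beta2\,\mathbb E\big\langle(\rho^2-x\cdot x')(1-\nabla\Phi\cdot\nabla\Phi')\big\rangle\ge0.\qquad\blacksquare$$

We next pass to the limit. Let the rows and columns carry deterministic labels $\omega_\mu$ and $\tau_j$ in compact sets, with $\omega_\mu\Rightarrow\omega$ and $\tau_j\Rightarrow\tau$. Let $\psi(\omega,\theta,y)\ge0$ be continuous, convex and 1-Lipschitz in $y$, and uniformly Lipschitz in a parameter $\theta\in\mathbb R^2$. For a pair $(\tau,U)$, let $W(U)\ge0$ be the maximum of $\mathbb E[UZ]$ over couplings in which $Z$ is a standard Gaussian independent of $\tau$.

**Lemma 2.** *Almost surely the following holds. Suppose that, along some subsequence, vectors $x\in\mathbb R^n$ and parameters $\theta_n\to\theta$ satisfy*

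$$\psi\big(\omega_\mu,\theta_n,(Ax)_\mu/\sqrt n\big)=0\ \text{ for all }\mu,\qquad |x|/\sqrt n\to R<\infty,\qquad(\tau_j,x_j)\Rightarrow(\tau,U).$$

*(i) Then $\sqrt\gamma\,\big\|\psi(\omega,\theta,\|U\|Z)\big\|\le W(U)$, where $Z$ is independent of $\omega$.*

*(ii) If $U=0$, and each function $\psi(\omega_\mu,\theta,\cdot)$ dominates $y_+$ or $(-y)_+$, then $R=0$.*

*Proof.* For an integer $k$, the laws of $(\tau,U)$ with $\|U\|\le k$ form a compact metric space under weak convergence. The quantity $\mathbb E[UZ]$ passes to weak limits whenever $\|U\|\le k$ and $Z^2$ is uniformly integrable. Therefore the maximum defining $W$ is attained, and $W$ is upper semicontinuous.

For a closed ball $\mathcal B$ in this space, let $K$ consist of the vectors $x/\sqrt n$ for which the empirical law of $(\tau_j,x_j)$ lies in $\mathcal B$. Almost surely $(\tau_j,\xi_j)\Rightarrow(\tau,Z)$, with convergence of second moments. The same passage to weak limits then gives

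$$\limsup\ n^{-1/2}\sup_{u\in K}\xi\cdot u\le\sup_{\mathcal B}W .$$

This also holds in expectation, since $k|\xi|/\sqrt n$ is uniformly integrable.

Apply Lemma 1 and the Borel–Cantelli lemma to all $k$, a countable base of balls, and all rational $\theta$ and $\varepsilon$. Given a sequence as in the statement, take $k>R$, shrink $\mathcal B$ to the law of $(\tau,U)$, and approximate $\theta$ by rationals. We obtain

$$\limsup\ \frac1n\sum_\mu\mathbb E_{\tilde A}\,\psi(\omega_\mu,\theta,Y_\mu)^2\le W(U)^2,\qquad Y_\mu=(\tilde Ax)_\mu/\sqrt n. \tag{A6}$$

For (i), delete from $Y_\mu$ the terms with $|x_j|>M$, where $M$ is not an atom of $|U|$. By Jensen's inequality, this can only lower the left side. By the central limit theorem, what remains tends to a centered Gaussian of variance $\mathbb E[U^2;|U|\le M]$. The convergence is uniform in $\mu$, and fourth moments are bounded. Now let $M\to\infty$.

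For (ii), the bound $\mathbb EY_\mu^4=O\big((\mathbb EY_\mu^2)^2\big)$ and Hölder's inequality give

$$\mathbb E(\pm Y_\mu)_+=\tfrac12\mathbb E|Y_\mu|\ge c_1|x|/\sqrt n$$

with $c_1>0$. Since $W(0)=0$, Eq. (A6) forces $R=0$. $\blacksquare$

**Upper bound on the capacity**

Suppose that $\lfloor\alpha N\rfloor$ associations are stored along a subsequence. By Eq. (A1), Lemma 2 applies with row labels $\sigma_\mu$ and

$$\psi=(\theta_1-\sigma\theta_2-y)_+,\qquad\theta_N=(\kappa,s).$$

First, $L=|x|/\sqrt N+|s|$ stays bounded. Otherwise, divide $x$ and $\theta_N$ by $L\to\infty$ and pass to a convergent subsequence. The $\ell_1$ constraint gives $U=0$, and $\theta=(0,b)$ with $R+|b|=1$. Part (i) of the lemma gives $b=0$, and part (ii) then gives $R=0$, a contradiction.

Along a further subsequence, therefore, $s$ and $|x|/\sqrt N$ converge and $(\tau_j,J_j)\Rightarrow(\tau,J)$. The limit $J$ is admissible. Indeed, first moments converge because second moments are bounded, and the other constraints are closed under weak limits. Lemma 2(i) yields

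$$\sqrt\alpha\,\Psi(\|vJ\|)\le W(vJ). \tag{A7}$$

Hence $\alpha\le\alpha_*$, which proves part (a).

**Lower bound on the capacity**

In this section and the next there are no $\ell_0$ or *gap* constraints. Let $\alpha<\alpha_*$. Choose an admissible $J$ with

$$\mathbb E[ZvJ]>\sqrt\alpha\,\Psi(r),\qquad r=\|vJ\|,$$

and let $s$ attain the minimum in $\Psi(r)$. Put $h_N=h+s/\sqrt N$.

We look for a solution of the form $J_j=\sum_eew_j^e$ with $w_j^e\ge0$. Consider the convex cone and the convex set

$$\Big\{\Big(\frac{Ax}{\sqrt N},\ \frac1N\sum_{j,e}w_j^e,\ \frac1N\sum_{j,e}ef_jw_j^e\Big):w\ge0\Big\},\qquad\big\{(y,1,h_N):y_\mu>\kappa-\sigma_\mu s\text{ for all }\mu\big\}.$$

Suppose that they are disjoint for infinitely many $N$. Then some non-zero functional $(y,a,b)\mapsto\zeta\cdot y/\sqrt{mN}-\eta a-zb$ is non-positive on the first and non-negative on the second. This means that $\zeta\ge0$ and, for all $j$ and $e$,

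$$e\,\frac{(A^{\mathsf T}\zeta)_j}{\sqrt m}\le\frac{\eta+zef_j}{v_j},\qquad \eta+zh_N\le\frac1{\sqrt{mN}}\sum_\mu\zeta_\mu(\kappa-\sigma_\mu s). \tag{A8}$$

Normalize so that $|\zeta|/\sqrt m+|\eta|+|z|=1$. Pass to a subsequence along which $|\zeta|/\sqrt m$, $\eta$, and $z$ converge and $(\sigma_\mu,\zeta_\mu)\Rightarrow(\sigma,U)$. From now on $\eta,z$ denote the limits, and $\rho=\|U\|$.

Apply Lemma 2 to $A^{\mathsf T}$, with $\gamma=1/\alpha$, $\theta=(\eta,z)$, and

$$\psi(y)=\max_e\Big(ey-\frac{\eta+zef}v\Big)_+.$$

For a suitably coupled standard Gaussian $Z'$ independent of $\sigma$, part (i) and Eq. (A8) give

$$\|\psi(\rho Z)\|\le\sqrt\alpha\,\mathbb E[UZ'],\qquad\eta+zh\le\sqrt\alpha\,\mathbb E[U(\kappa-\sigma s)]. \tag{A9}$$

By the definition of $\psi$, we have $\rho ZvJ\le\eta|J|+zfJ+v|J|\psi(\rho Z)$ pointwise. Taking expectations and using $U\ge0$,

$$\rho\,\mathbb E[ZvJ]\le\eta+zh+r\|\psi(\rho Z)\|\le\sqrt\alpha\,\mathbb E[U(\kappa-\sigma s+rZ')]\le\rho\sqrt\alpha\,\Psi(r).$$

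By the choice of $J$, this forces $\rho=0$. Eqs. (A9) now say that the affine function $t\mapsto\eta+zt$ is non-negative on $[h_-,h_+]$ and non-positive at the interior point $h$. Hence $\eta=z=0$. Lemma 2(ii) then gives $|\zeta|/\sqrt m\to0$, contradicting the normalization.

The two sets therefore meet for all large $N$. Under *sign* constraints, a common point is a solution of Eq. (1). With free signs it satisfies the association inequalities, but only $\sum_j|J_j|\le N$. In that case we use $\alpha<\alpha_0$ and run the same argument with $h=\kappa=0$. It provides a vector $\mathbf d$ with $\sigma_\mu\sum_jd_jX_j^\mu>0$ for all $\mu$. Adding a suitable non-negative multiple of $\mathbf d$ preserves the inequalities and brings the $\ell_1$ norm to $N$. Thus $m_N/N\to\alpha_*$.

**Connection strengths at critical capacity**

By Eq. (2), there is an admissible $J_0$ with $(\tau,J_0)$ independent of $Z$. Testing Eq. (3) with $2J_01_{J_0Z>0}$ shows that $\alpha_*>0$. Consider the concave functional

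$$G_\alpha(J)=\mathbb E[ZvJ]-\sqrt\alpha\,\Psi(\|vJ\|).$$

By definition, $G_{\alpha_*}\le0$ on admissible variables. Take any vectors storing $(\alpha_*-o(1))N$ associations; such vectors exist by the lower bound. Each subsequential limit of their empirical laws satisfies Eq. (A7) for all rational $\alpha<\alpha_*$. Under its optimal coupling with $Z$, this limit is a maximizer, with $G_{\alpha_*}=0$. It remains to show that the maximizer is unique and is characterized by Eqs. (5).

*Convexity.* Under *sign* constraints the admissible set is convex. With free signs we make it convex by relaxing to $\mathbb E|J|\le1$. The maximum remains 0. Indeed, adding $tZ/v$ with a suitable $t\ge0$ restores $\mathbb E|J|=1$ and preserves $\mathbb EfJ$. By Eq. (A3), it changes $G_{\alpha_*}$ by at least $t(1-\sqrt{\alpha_*/\alpha_0})\ge0$.

*A maximizer solves Eqs. (5).* The supremum of $G_{\alpha_*}$ is a concave function of the two constraint values. By Eq. (2), the point $(1,h)$ is interior to its domain. It therefore has a supergradient $(\eta,z)$ there, with $\eta\ge0$ if signs are free. A maximizer $J$ then maximizes the concave functional

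$$G_{\alpha_*}(J)-\eta\,\mathbb E|J|-z\,\mathbb EfJ$$

subject to the signs alone. Let $r=\|vJ\|$, and let $s$ attain the minimum in $\Psi(r)$, so that $\mathbb E\sigma\lambda=0$ and $\mathbb E\lambda^2=\Psi(r)^2$. By Eq. (A2), the terms $\sqrt{\alpha_*}\,\Psi(\|vJ\|)$ and $\frac c2\|vJ\|^2$ have the same gradient at $J$ when

$$c=\sqrt{\alpha_*}\;q/\Psi(r). \tag{A10}$$

Exchanging one term for the other leaves the optimality condition unchanged, and turns the problem into the pointwise maximization of Eq. (4). So $J=J_*$. Eq. (A10) says that $\alpha_*=\alpha_{RS}$, and $G_{\alpha_*}(J)=0$ is the last of Eqs. (5).

*A solution of Eqs. (5) is a maximizer.* Make the same exchange in reverse, with $\alpha_{RS}$ in place of $\alpha_*$. It shows that $J_*$ maximizes $G_{\alpha_{RS}}$ over admissible variables, with value 0. Hence $\alpha_{RS}=\alpha_*$.

*Uniqueness.* Any two maximizers are functions of $(\tau,Z)$, so we can average them. Since $\Psi$ is convex and strictly increasing, the average has $G_{\alpha_*}>0$ unless the two are positively proportional. Both have $\mathbb E|J|=1$, so they coincide. This proves part (b). $\blacksquare$

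In the degenerate *sign*-constrained model with $g_jf_j=h$ for all $j$, the $\ell_1$ constraint forces $s=0$. The arguments above then apply with $s=0$ in $\Psi$, and with the constraint on $\mathbb EfJ$ and its multiplier $z$ deleted. The first of Eqs. (5) is replaced by $s=0$, to which it is equivalent when $f_{out}=1/2$.

**Correspondence with the replica equations**

Put $\theta_e=(\eta+zef)/v$ and $d=cv\Delta$. Let $t=\sqrt{2c\varphi}$ if this number is at least $d$, and $t=d/2+c\varphi/d$ otherwise. Solving Eq. (4) gives

$$cvJ_*=\sum_ee\,\max(eZ-\theta_e,\,d)\;1_{eZ-\theta_e>t}. \tag{A11}$$

Write $\hat\eta,\hat z,\hat x$ for the variables called $\eta,z,x$ in [1], and substitute

$$u_\pm=\frac{\kappa\pm s}{\sqrt2\,r},\qquad Q=\frac c{\sqrt2},\qquad\hat\eta=\sqrt2\,\eta,\qquad\hat z=\frac z{\sqrt2},\qquad\hat x=\sqrt{c\varphi}.$$

The quantities $a_j$ and $b_j$ of [1] become $\theta_e/\sqrt2$ and $d/\sqrt2$. The factor $4\kappa^2/(u_++u_-)^2$ becomes $2r^2$, which is also its meaning in the limit $\kappa\to0$. With $V=(\sqrt2u+Z)_+$, the special functions of [1] are

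$$E(u)=\mathbb P(V>0),\qquad F(u)=\sqrt2\,\mathbb EV,\qquad D(u)=\mathbb EV^2.$$

The first five of Eqs. (5) now read as the first five equations of (A28) in [1], and Eq. (6) as its formula for $\alpha_c$. Using $\mathbb E\lambda^2=\kappa\mathbb E\lambda+r^2q$, the last of Eqs. (5) becomes

$$c\,\mathbb E\big[v|J_*|\,(cv|J_*|+\theta_e-eZ)\big]=c\,(\eta+zh-c\kappa\,\mathbb E\lambda/q),\qquad e=\operatorname{sgn}J_*.$$

This is the sixth equation there; only strengths at the edge of the gap contribute to its left side. The law of $J_*$ given $\tau$, read off from Eq. (A11), is Eq. (A33) of [1], and $\mathbb P(J_*=0)$ is Eq. (A34).

**Failure of the formula in the $\ell_0$ and *gap* cases**

Take the parameters of part (c), and put $p=1/\Delta$ in the *gap* case. In both cases a solution of Eq. (1) has at most $k=\lfloor pN\rfloor$ non-zero strengths.

*The true capacity.* By Cover's theorem [2], hyperplanes through the origin realize at most $2\sum_{i<k}\binom{m-1}i$ strict sign patterns on any $m$ points of $\mathbb R^k$. The outputs are uniform and independent of the inputs. The probability of storing $m$ associations is thus at most

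$$\binom Nk\,2^{1-m}\sum_{i<k}\binom{m-1}i .$$

With $H$ the binary entropy in bits, it follows that almost surely

$$\limsup m_N/N\le\alpha\qquad\text{whenever }\alpha>2p\text{ and }\alpha\,[1-H(p/\alpha)]>H(p). \tag{A12}$$

For $(p,\alpha)=(0.05,\,0.53)$ the two sides of the last inequality are $0.291\ldots$ and $0.286\ldots$. For $(0.005,\,0.075)$ they are $0.048\ldots$ and $0.045\ldots$. As $p\to0$, Eq. (A12) bounds the capacity by $(1+o(1))\,p\log_2(1/p)$.

*The predicted capacity.* Take any solution of Eqs. (5). The first equation gives $s=0$, so $q=1/2$ and $\mathbb E\lambda^2=r^2/2$. The mean magnitude of each term of Eq. (A11) is strictly decreasing in $\theta_e$, so $h=0$ gives $\theta_+=\theta_-=:\theta$. For $Y=cvJ_*$, Eqs. (5) and (6) yield

$$\mathbb E[Y(Z-Y)]=0,\qquad\alpha_{RS}=2\,\mathbb EY^2.$$

Define $T_p$ by $\mathbb P(|Z|>T_p)=p$.

In the $\ell_0$ case, $\mathbb E[Y(Z-Y)]=\theta\,\mathbb E|Y|$. Hence $\theta=0$ and

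$$\alpha_{RS}=2\,\mathbb E[Z^2;|Z|>T_p]>2pT_p^2.$$

At $p=0.05$ we get $\alpha_{RS}=0.5582\ldots$. By the Cauchy–Schwarz inequality, this $\alpha_{RS}$ equals $\alpha_*$, which justifies the upper bound quoted in the Discussion.

In the *gap* case, $Y\ne0$ exactly when $|Z|>T:=\theta+d/2$. Since $\mathbb P(J_*\ne0)\le1/\Delta$, we have $T\ge T_p$. If $d\le T$, then $\theta>0$ and $|Y|<|Z|$ wherever $Y\neq0$. As $Y$ has the sign of $Z$, this contradicts $\mathbb E[Y(Z-Y)]=0$. So $d>T_p$, and since $\mathbb E|Y|=cv=pd$,

$$\alpha_{RS}\ge2d\,\mathbb E|Y|=2pd^2>2pT_p^2.$$

For $\Delta=200$ we have $T_p>2.8$, so $\alpha_{RS}>0.078$.

Finally, $2pT_p^2\sim4p\ln(1/p)$ as $p\to0$. This is $4\ln2$ times the bound from Eq. (A12), which proves part (c). $\blacksquare$
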